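\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\begin{document}
\title{S-Lemma with Interval Bounds:\\ A Proof by Four Points on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By comparing the signs of a quadratic function at four collinear points, we give a short, self-contained proof of the S-lemma with interval bounds of Wang and Xia [Optim. Lett. 9, 1063--1073, 2015], including its exceptional case, and deduce strong duality for the generalized trust region subproblem. No earlier S-lemma, canonical form or separation theorem is used.
\end{abstract}

\section{Introduction}

We study the two-sided quadratic program
\begin{eqnarray*}
({\rm GTRS})~&\inf& f(x):=x^TAx+2a^Tx+c\\
&{\rm s.t.}& \alpha\le h(x):=x^TBx+2b^Tx+d\le\beta,
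\end{eqnarray*}
known as the interval bounded generalized trust region subproblem. Its data are real symmetric $n\times n$ matrices $A,B$, vectors $a,b\in\mathbb R^n$ and scalars $c,d,\alpha,\beta$.

With only one bound, duality for this problem rests on Yakubovich's S-lemma \cite{Y71,PT}. With equal bounds, it rests on the S-lemma with equality of Xia, Wang and Sheu \cite{XWS}. Optimality conditions for both cases were given by Mor\'e \cite{M93}. From now on we consider the remaining case,
\[
-\infty<\alpha<\beta<+\infty,
\]
which goes back to Stern and Wolkowicz \cite{SW}.

For $\mu\in\mathbb R$, put $\mu_+=\max\{\mu,0\}$, $\mu_-=\max\{-\mu,0\}$ and
\[
L(x,\mu)=f(x)+\mu_-(h(x)-\beta)+\mu_+(\alpha-h(x)).
\]
The Lagrangian dual and the semidefinite relaxation of (GTRS) are
\begin{eqnarray*}
(\text{D-GTRS})~&\sup\limits_{\mu}&\inf_x L(x,\mu),\\
(\text{SDP-GTRS})~&\inf& A\bullet X+2a^Tx+c\\
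&{\rm s.t.}& \alpha\le B\bullet X+2b^Tx+d\le\beta,\quad X\succeq xx^T.
\end{eqnarray*}
The dual is called feasible if $L(\cdot,\mu)$ is bounded below for some $\mu$. Pong and Wolkowicz \cite{PW} proved that the three problems have the same value under hypotheses that include dual feasibility and the following.

\begin{ass}\label{as:pw}
$B\ne0$, and there is a pair $(\widehat x,\widehat X)$ with
\[
\widehat X\succ\widehat x\widehat x^T,\qquad
\alpha<B\bullet\widehat X+2b^T\widehat x+d<\beta.
\]
\end{ass}

They asked whether dual feasibility follows from the boundedness of (GTRS). Wang and Xia \cite{WX} showed that it does, and that Assumption \ref{as:pw} alone gives strong duality. Both facts follow from their main theorem, the S-lemma with interval bounds.

The proof in \cite{WX} splits into cases according to the range of $h$ and the signs of two multipliers. It invokes both the classical S-lemma and the S-lemma with equality, and most of the difficulty lies in the latter. We know of three approaches to that result.
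\begin{itemize}
\item The original proof \cite{XWS} appeals to the homogeneous version, and then treats the directions at infinity in five cases.
\item Flores-Baz\'an and Opazo \cite{FO} proceed through a characterization of the convexity of the joint range of two quadratic functions.
\item Nguyen and Sheu \cite{NS} gave a shorter proof, which is the closest work to ours. Using canonical forms, they describe the connected components of a quadratic sublevel set, and then determine when a quadric can separate those components. Accounts of this approach appear in \cite{NCS,WSN}.
\end{itemize}

In this paper, that machinery is replaced by the fact that a univariate polynomial of degree at most two is either convex or concave. Applied on a generic line to every function of a pencil, this fact produces the multiplier. A single point where $f<0$ then selects the relevant bound and fixes the sign of the multiplier. The results are those of \cite{WX}; our contribution is the proof. Section 2 proves the S-lemma with interval bounds, Section 3 derives strong duality, and Section 4 concludes.

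As to notation, a quadratic function is a polynomial of degree at most two, and $v(\cdot)$ is the optimal value of a problem. We write $A\succeq0$ ($A\succ0$) if $A$ is positive semidefinite (definite), $A\bullet B={\rm tr}(AB)$ for symmetric $A$ and $B$, and $\mathcal N(b)=\{x:b^Tx=0\}$.

\section{S-Lemma and Its Interval Version}

We begin with two lemmas whose statements are known. The first is contained in \cite[Theorem 1]{NS}, and the second is the affirmative part of \cite[Theorem 3]{XWS}. We prove both from scratch.

The tools have precedents. Restricting two quadratics to a plane or a line is the usual way to study their joint range \cite{D41,FO,N25}. Comparing the two roots of the constraint is classical for homogeneous forms, and a continuity argument in the multiplier appears in Yuan's lemma \cite{Yu90}; see \cite{M93,PT} for this background. The point here is that a small perturbation makes both roots available in the nonhomogeneous setting, so that nothing has to be analyzed at infinity.

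\begin{lem}\label{lem:four}
Let $q$ and $g$ be quadratic functions on $\mathbb R^n$ such that $q\ge0$ on $\{g=0\}$. Suppose that $q$ is convex or $g$ is not affine. Then there are no $x,y\in\mathbb R^n$ with
\begin{equation}\label{eq:sides}
q(x)<0,\qquad q(y)<0,\qquad g(x)<0<g(y).
\end{equation}
\end{lem}

\begin{proof}
Suppose (\ref{eq:sides}) holds. The segment $[x,y]$ contains a zero of $g$, at which $q\ge0$, so $q$ is not convex. Hence the matrix $G$ of the quadratic part of $g$ satisfies $u^TGu\ne0$ for some $u$. The polynomial $\epsilon\mapsto(y+\epsilon u-x)^TG(y+\epsilon u-x)$ has at most two zeros, and the inequalities (\ref{eq:sides}) are strict. Replacing $y$ by $y+\epsilon u$ for a suitable small $\epsilon$, we may therefore assume $(y-x)^TG(y-x)\ne0$.

Now $t\mapsto g(x+t(y-x))$ has degree exactly two and opposite signs at $0$ and $1$. So it has one root $r\in(0,1)$ and another root $r'\notin[0,1]$. The polynomial $\varphi(t)=q(x+t(y-x))$ satisfies
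\[
\varphi(0)<0,\qquad\varphi(1)<0,\qquad\varphi(r)\ge0,\qquad\varphi(r')\ge0.
\]
It is not convex, because $r$ lies between $0$ and $1$. It is not concave, because $0$ or $1$ lies between $r$ and $r'$. This is impossible, since $\deg\varphi\le2$.
\end{proof}

\begin{lem}\label{lem:mult}
Let $g$ be a quadratic function taking both positive and negative values, and let $f\ge0$ on $\{g=0\}$. If $f$ is convex or $g$ is not affine, then $f+\lambda g\ge0$ on $\mathbb R^n$ for some $\lambda\in\mathbb R$.
\end{lem}

\begin{proof}
Each of the sets
\[
\Lambda_-=\bigcup_{x:\,g(x)<0}\{\lambda:f(x)+\lambda g(x)<0\},\qquad
\Lambda_+=\bigcup_{y:\,g(y)>0}\{\lambda:f(y)+\lambda g(y)<0\}
\]
is a nonempty union of open half-lines. They are disjoint by Lemma \ref{lem:four} applied to $q=f+\lambda g$, which is convex if $g$ is affine. Since $\mathbb R$ is connected, some $\lambda$ belongs to neither set. For this $\lambda$ we have $f+\lambda g\ge0$ where $g\ne0$. Where $g=0$, the same inequality holds by hypothesis.
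\end{proof}

The S-lemma with interval bounds compares the following statements:
\begin{itemize}
\item[(${\rm S_1}$)] $f(x)\ge0$ whenever $\alpha\le h(x)\le\beta$.
\item[(${\rm S_2}$)] For some $\mu\in\mathbb R$, $L(x,\mu)\ge0$ for all $x\in\mathbb R^n$.
\end{itemize}
Its only hypothesis is the Slater condition.

\begin{ass}\label{as:slater}
Some $\overline x\in\mathbb R^n$ satisfies $\alpha<h(\overline x)<\beta$.
\end{ass}

\begin{thm}[\cite{WX}]\label{thm:main}
Under Assumption \ref{as:slater}, $({\rm S_1})$ and $({\rm S_2})$ fail to be equivalent if and only if $A$ has exactly one negative eigenvalue, $B=0$, $b\ne0$, and $M(\nu)\succeq0$ for some $\nu\ge0$. Here
\[
M(\nu)=\left[\begin{array}{ccc}
V^TAV&\frac{V^TAb}{2b^Tb}&V^Ta\\[4pt]
\frac{b^TAV}{2b^Tb}&\frac{b^TAb}{(2b^Tb)^2}+\nu&\frac{a^Tb}{2b^Tb}-\frac\nu2(\alpha+\beta-2d)\\[4pt]
a^TV&\frac{a^Tb}{2b^Tb}-\frac\nu2(\alpha+\beta-2d)&c+\nu(\alpha-d)(\beta-d)
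\end{array}\right],
\]
and the columns of $V\in\mathbb R^{n\times(n-1)}$ form a basis of $\mathcal N(b)$.
\end{thm}

\begin{proof}
We first interpret $M(\nu)$, using the coordinates and the product constraint of \cite{WX}. Let $B=0$ and $b\ne0$. Every $x$ can be written uniquely as $x=Vy+\frac{z}{2b^Tb}b$, and then $h(x)=z+d$. With $w=(y^T,z,1)^T$, expansion gives
\[
w^TM(\nu)w=f(x)+\nu(h(x)-\alpha)(h(x)-\beta).
\]
The multiples of such vectors $w$ are dense in $\mathbb R^{n+1}$, so
\begin{equation}\label{eq:M}
M(\nu)\succeq0\quad\Longleftrightarrow\quad f+\nu(h-\alpha)(h-\beta)\ge0\ \text{ on }\mathbb R^n.
\end{equation}

Suppose the listed conditions hold. Then (\ref{eq:M}) gives (${\rm S_1}$). But (${\rm S_2}$) fails, because for every $\mu$ the quadratic part of $L(\cdot,\mu)$ has matrix $A\not\succeq0$.

Conversely, suppose the two statements are not equivalent. Since $L(x,\mu)\le f(x)$ for feasible $x$, (${\rm S_2}$) implies (${\rm S_1}$). So (${\rm S_1}$) holds and (${\rm S_2}$) fails. The failure for $\mu=0$ gives an $x_0$ with $f(x_0)<0$, and $h(x_0)\notin[\alpha,\beta]$ by (${\rm S_1}$). Define
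\[
g_1=\begin{cases}h-\beta&\text{if }h(x_0)>\beta,\\ \alpha-h&\text{if }h(x_0)<\alpha,\end{cases}
\qquad\quad g_2=(h-\alpha)(h-\beta).
\]
For $i=1,2$, we have $g_i(\overline x)<0<g_i(x_0)$, and $f\ge0$ on $\{g_i=0\}$. Moreover, evaluation at $x_0$ shows that any $\lambda$ with $f+\lambda g_i\ge0$ on $\mathbb R^n$ is positive.

If $B\ne0$ or $A\succeq0$, Lemma \ref{lem:mult} gives $f+\lambda g_1\ge0$ with $\lambda>0$. This is (${\rm S_2}$), with $\mu=-\lambda$ if $g_1=h-\beta$ and $\mu=\lambda$ otherwise, a contradiction. Hence $B=0$ and $A\not\succeq0$. Also $b\ne0$, since $h(x_0)\ne h(\overline x)$.

It follows that $g_2$ is not affine. Lemma \ref{lem:mult} gives $f+\nu g_2\ge0$ with $\nu>0$, so $M(\nu)\succeq0$ by (\ref{eq:M}). In particular, $A$ is positive semidefinite on the hyperplane $\mathcal N(b)$. As $A\not\succeq0$, it has exactly one negative eigenvalue.
\end{proof}

The argument also explains the exception: for an affine constraint, the second root $r'$ in Lemma \ref{lem:four} is missing. The smallest example is $f(x)=1-x^2$ with the constraint $-1\le x\le1$.

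\section{Strong Duality for (GTRS)}

To pass from Theorem \ref{thm:main} to duality we need one standard observation. It yields both the Slater point and weak duality.

\begin{lem}\label{lem:lift}
Let $X\succeq xx^T$. For a quadratic function $q(u)=u^TQu+2p^Tu+\rho$ with $Q$ symmetric, put $\ell(q)=Q\bullet X+2p^Tx+\rho$. Then $\ell$ is linear, $\ell(1)=1$, and $\inf q\le\ell(q)\le\sup q$, the bounds being taken over $\mathbb R^n$.
\end{lem}

\begin{proof}
The first two claims are clear. If $\inf q>-\infty$, then $Q\succeq0$, and so
\[
\ell(q)=q(x)+Q\bullet(X-xx^T)\ge\inf q.
\]
The upper bound follows by applying this to $-q$.
\end{proof}

\begin{thm}[\cite{WX}]\label{thm:dual}
Under Assumption \ref{as:pw},
\[
v(\text{\rm GTRS})=v(\text{\rm D-GTRS})=v(\text{\rm SDP-GTRS}).
\]
If {\rm(GTRS)} is also bounded below, the supremum in {\rm(D-GTRS)} is attained.
\end{thm}

\begin{proof}
Lemma \ref{lem:lift} at $(\widehat x,\widehat X)$ gives $\inf h<\beta$ and $\sup h>\alpha$. The range of $h$ is an interval, so it meets $(\alpha,\beta)$. Thus Assumption \ref{as:slater} holds, and $v^*:=v(\text{GTRS})<+\infty$.

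For every $\mu$ and every $(x,X)$ feasible for (SDP-GTRS), Lemma \ref{lem:lift} gives
\[
\inf L(\cdot,\mu)\le\ell(f)+\mu_-(\ell(h)-\beta)+\mu_+(\alpha-\ell(h))\le\ell(f).
\]
Since the relaxation admits $X=xx^T$ for every feasible $x$, we obtain
\[
v(\text{D-GTRS})\le v(\text{SDP-GTRS})\le v^*.
\]
This settles the case $v^*=-\infty$. If $v^*$ is finite, then $f-v^*$ satisfies (${\rm S_1}$). As $B\ne0$, Theorem \ref{thm:main} provides a $\mu$ with $L(\cdot,\mu)\ge v^*$ on $\mathbb R^n$. Hence the three values agree, and this $\mu$ is dual optimal.
\end{proof}

The answer to the question of Pong and Wolkowicz follows.

\begin{cor}[\cite{WX}]
Under Assumption \ref{as:pw}, {\rm(GTRS)} is bounded below if and only if {\rm(D-GTRS)} is feasible.
\end{cor}

\begin{proof}
Each condition says that the common value in Theorem \ref{thm:dual} is not $-\infty$.
\end{proof}

\section{Conclusion}

We have proved the S-lemma with interval bounds from a sign pattern at four collinear points and the connectedness of the real line. One multiplier lemma covers the whole theorem: applied to one of the two bounds it gives the Lagrange multiplier, and applied to their product it gives the exceptional matrix inequality. Strong duality and dual attainment for (GTRS) then follow without the duality theory of semidefinite programming.

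\end{document}
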